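# On Converse Turnpike Theorems in Continuous Time: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the converse turnpike results of Faulwasser, Korda, Jones and Bonvin for optimal control problems with compact constraints, Lipschitz data and attained minima. One inequality shows that an input-state turnpike implies optimal operation at steady state. If the turnpike is exact, or the cost is locally positive definite, the same inequality gives dissipativity from all viable initial states. The further claim of those authors, strict dissipativity along optimal solutions, is false as stated, and we give two polynomial counterexamples. We prove it under the original hypotheses with a storage function that also depends on the remaining time. A storage function of the state alone is recovered if, in addition, nearly optimal solutions have the turnpike property.

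**Key words:** turnpike properties, dissipativity, converse theorems, storage functions, optimal control

---

An optimal control problem (OCP) has a turnpike if its solutions spend all but a bounded amount of time near one steady state, however long the horizon [2, 4]. The usual sufficient condition combines reachability with a strict form of Willems' dissipativity [1, 12]. In the opposite direction, Grüne and Müller [8] derived strict dissipativity in discrete time from controllability and turnpike behavior of nearly optimal solutions. Faulwasser, Korda, Jones and Bonvin [6] stated continuous-time converses that involve optimal solutions only, and the survey [7] refers to these for the continuous-time case. We know of no later proof or correction of them.

The main result of [6] consists of its Theorems 6, 7 and 8. Our aim is a single short proof of this result, as far as it is true. We obtain Theorems 6 and 7(i) at full strength. **We do not prove Theorems 7(ii) and 8 as printed, because both are false.** We prove two corrected versions instead. The first keeps the hypotheses and the dissipation rate, and lets the storage depend on the remaining time. The second keeps a storage function of the state alone, for some dissipation rate, and adds a hypothesis on nearly optimal solutions.

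The argument in [6] splits the horizon into good and bad times on four occasions, once within a proof by contradiction along a sequence of horizons. It then appeals to Willems' theorem and to an unproved variant of it. We keep the idea of splitting, but use it once, for an arbitrary test function. Two choices of that function and a two-line lemma then give Theorems 6 and 7(i) and the first correction.

Section 1 fixes the setting, and Section 2 recalls what dissipativity implies. Section 3 contains the converse results, and Section 4 the counterexamples.

## 1 Preliminaries and Problem Statement

The definitions and assumptions are those of [6].

### 1.1 Optimal Steady-State Operation

Consider
$$\dot x=f(x,u),\qquad z=(x,u)\in\mathcal Z=\mathcal X\times\mathcal U, \tag{1}$$
with $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal U\subset\mathbb R^{n_u}$ compact. The vector field $f$ and the cost $F$ are Lipschitz on $\mathcal Z$, and $L$ is a Lipschitz constant of $F$. An *admissible pair* is a solution $z(\cdot)$ of (1) with measurable input.

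Let $\mathcal X_0$ be the set of viable states, that is, those from which an admissible pair on $[0,\infty)$ starts. An admissible pair that ends in $\mathcal X_0$ has all its states in $\mathcal X_0$.

Fix $\bar z=(\bar x,\bar u)\in\mathcal Z$ with $f(\bar z)=0$, and put $w=F-F(\bar z)$. For $x_0\in\mathcal X_0$ and $T>0$, the OCP is
$$V_T(x_0)=\min\Big\{\int_0^T w(z(t))\,dt \;:\; z(\cdot)\text{ admissible},\ x(0)=x_0\Big\}. \tag{2}$$
The minimum is assumed to be attained. An *optimal pair* is a minimizer for some $x_0\in\mathcal X_0$ and some $T$. An admissible pair with $x(0)=x_0\in\mathcal X_0$ and cost at most $V_T(x_0)+\delta$ is *$\delta$-optimal*. We omit the argument $z(t)$ in integrals when the pair is clear.

**Definition 1 (Optimal operation).** System (1) is *optimally operated at $\bar z$* if $\liminf_{T\to\infty}\frac1T\int_0^T w\,dt\ge0$ for every admissible pair on $[0,\infty)$.

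Applied to constant pairs, this property shows that $\bar z$ minimizes $F$ among steady states.

### 1.2 Turnpike Properties of OCPs

Let $\xi$ stand for $x$ or $z$, and write $d(z)=\|\xi-\bar\xi\|$. For a pair on $[0,T]$, put $\Theta(\varepsilon)=\{t: d(z(t))>\varepsilon\}$. Lebesgue measure is denoted by $\mu$.

**Definition 2 (Turnpike).** The OCP has a *state* ($\xi=x$) or *input-state* ($\xi=z$) *turnpike* if for each $\varepsilon>0$ there is $\nu(\varepsilon)<\infty$ such that all optimal pairs satisfy
$$\mu[\Theta(\varepsilon)]\le\nu(\varepsilon). \tag{3}$$
The turnpike is *exact* if this also holds for $\varepsilon=0$.

### 1.3 Dissipativity

Let $\mathcal K$ be the class of continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. For a storage function $S:\mathcal X\to[0,\infty)$, consider
$$S(x(T))-S(x(0))\le\int_0^T (w-\alpha\circ d)\,dt. \tag{4}$$

**Definition 3 (Dissipativity).** The *system* is *dissipative* if some $S$ satisfies (4) with $\alpha=0$ along all admissible pairs. It is *strictly dissipative* if this holds with some $\alpha\in\mathcal K$. The *OCP* has these properties if (4) holds along all optimal pairs.

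The following lemma is Willems' available-storage argument [12], with the hypothesis it needs made explicit.

**Lemma 1 (Storage).** *Let $\mathcal P$ be a family of paths in a set $Y$ that is closed under concatenation. Let $c:\mathcal P\to[-C,\infty)$, with $C\ge0$, be additive under concatenation. Then*
$$S(y)=\sup\big(\{0\}\cup\{-c(\gamma):\gamma\in\mathcal P\text{ starts at }y\}\big)$$
*takes values in $[0,C]$, and $S(y')-S(y)\le c(\gamma)$ for every $\gamma\in\mathcal P$ from $y$ to $y'$.*

**Proof.** The bounds are immediate. We have $S(y)\ge-c(\gamma)$, and $S(y)\ge-c(\gamma)-c(\gamma')$ for every $\gamma'\in\mathcal P$ starting at $y'$. Take the supremum. ∎

### 1.4 Problem Statement

**Assumption 1 (Exponential reachability).** There are $K,\lambda>0$ such that from each $x_0\in\mathcal X_0$ some admissible pair satisfies $\|z(t)-\bar z\|\le Ke^{-\lambda t}$ for all $t\ge0$.

**Assumption 2 (Local positive definiteness).** There are $\rho>0$ and $\alpha_\rho\in\mathcal K$ such that $w(z)\ge\alpha_\rho(\|z-\bar z\|)$ for all $z\in\mathcal Z$ with $\|z-\bar z\|<\rho$.

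The converse results of [6] are the following.

**Statement A** [6, Thm. 6]. An input-state turnpike implies optimal operation at $\bar z$. So does a state turnpike if $F$ does not depend on $u$.

**Statement B** [6, Thm. 7(i)]. If $\mathcal X_0=\mathcal X$, an exact input-state turnpike implies that the system is dissipative with bounded storage.

**Statement C** [6, Thms. 7(ii) and 8]. The OCP is strictly dissipative with $\xi=z$ under the hypotheses of Statement B. The same holds, with bounded storage, under an input-state turnpike and Assumption 2.

We prove A and B (Theorem 2), correct C (Theorems 2 and 3), and refute C as stated (Section 4).

## 2 Implications of Dissipativity

We repeat the standard forward argument [2, 6] to show that it needs only an integral bound. Any bounded storage function supplies this bound, whether or not it depends on time.

**Theorem 1 (Dissipativity ⇒ optimal operation and turnpike).** *Let $\int_0^T(w-\alpha\circ d)\,dt\ge-C$ along all optimal pairs, with $\alpha\in\mathcal K$ or $\alpha=0$. Then the system is optimally operated at $\bar z$.*

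*If $\alpha\in\mathcal K$ and Assumption 1 holds, the OCP has a turnpike. If moreover the integral bound holds along all $\delta$-optimal pairs, then these also satisfy (3), for a suitable $\nu$.*

**Proof.** The first claim follows from $V_T(x_0)\ge-C$ on dividing by $T$. Assumption 1 gives $V_T(x_0)\le LK/\lambda$. Hence, for $\delta\ge0$, a $\delta$-optimal pair that obeys the integral bound satisfies
$$\alpha(\varepsilon)\,\mu[\Theta(\varepsilon)]\le\int_0^T\alpha\circ d\,dt\le C+LK/\lambda+\delta. \qquad ∎$$

## 3 Converse Turnpike Results

**Theorem 2 (Turnpike ⇒ optimal operation and dissipativity).** *Let the OCP have an input-state turnpike at $\bar z$.*

*(i) The system is optimally operated at $\bar z$. If $F$ does not depend on $u$, a state turnpike suffices.*

*Suppose further that the turnpike is exact and $\alpha\in\mathcal K$ is arbitrary, or that Assumption 2 holds and $\alpha=\alpha_\rho$. Then, for some $C<\infty$, the following hold.*

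*(ii) There is $S:\mathcal X\to[0,C]$ with $S(x(T))-S(x(0))\le\int_0^Tw\,dt$ along all admissible pairs starting in $\mathcal X_0$.*

*(iii) There is $\tilde S:\mathcal X\times[0,\infty)\to[0,C]$ such that, along every optimal pair on any horizon $T$ and for all $0\le a\le b\le T$,*
$$\tilde S(x(b),T-b)-\tilde S(x(a),T-a)\le\int_a^b(w-\alpha\circ d)\,dt. \tag{5}$$

**Proof.** Let $g$ be continuous on $\mathcal Z$ and nonnegative wherever $d\le\varepsilon$. Along an optimal pair, $g$ can be negative only on $\Theta(\varepsilon)$, so
$$\int_a^b g\,dt\ \ge\ -\|g\|_\infty\,\nu(\varepsilon). \tag{6}$$

(i) Take $g=w+L\varepsilon$. Every admissible pair from $x_0\in\mathcal X_0$ then satisfies
$$\frac1T\int_0^T w\,dt\ \ge\ \frac{V_T(x_0)}T\ \ge\ -L\varepsilon-\frac{\|g\|_\infty\nu(\varepsilon)}T .$$
Let $T\to\infty$ and then $\varepsilon\to0$.

For the other two parts take $g=w-\alpha\circ d$, with $\varepsilon=0$ in the exact case and $\varepsilon=\rho/2$ under Assumption 2. Put $C=\|g\|_\infty\nu(\varepsilon)$.

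(ii) Since $w\ge g$, (6) gives $V_T(x_0)\ge-C$. Apply Lemma 1 to the admissible pairs starting in $\mathcal X_0$, with cost $\int w\,dt$.

(iii) Apply Lemma 1 to the segments of optimal pairs, viewed as paths $t\mapsto(x(t),T-t)$, with cost $\int g\,dt\ge-C$. This family is closed under concatenation. Indeed, if two optimal pairs visit the same state with the same remaining time, their tails have the same value of $\int w\,dt$, since otherwise the costlier tail could be replaced. Switching from the first pair to the second therefore gives an optimal pair. ∎

Part (i) is Statement A. Part (ii) contains Statement B and extends it to the case of Assumption 2. Part (iii) is the first correction of Statement C.

**Remark 1 (The gap in [6]).** The proofs of Statement C in [6] correctly bound $\int_0^T(\alpha\circ d-w)\,dt$ from above along optimal pairs. They then invoke [6, Rem. 4], which asserts that Willems' theorem remains valid when only optimal inputs are admitted. The same criterion appears in [5, Sec. 2.2]. However, one optimal pair followed by another need not be optimal, so Willems' argument does not apply. Recording the remaining time restores closure under concatenation. Time-varying storage functions have been used before, for example in [9], and in [10] for a converse theorem in system identification.

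The second correction uses nearly optimal solutions, an idea due to Grüne and Müller [8] in discrete time. The proof cuts a trajectory into nearly optimal pieces, a standard device of turnpike theory [13]. It then builds $\alpha$ from $\nu$, as is done in discrete time in [8, 10].

**Theorem 3 (Near-optimal turnpike ⇒ strict dissipativity).** *Let $V_T(x_0)\ge-C$ for some $C\ge0$, all $T>0$ and all $x_0\in\mathcal X_0$, as is the case under the hypotheses of Theorem 2(ii). Let $\xi\in\{x,z\}$. Suppose that, for one $\delta>0$, all $\delta$-optimal pairs satisfy (3) for every $\varepsilon>0$. Then the OCP is strictly dissipative with bounded storage. If $\mathcal X_0=\mathcal X$, so is the system.*

**Proof.** Construct $S$ as in Theorem 2(ii), so that $V_T\ge-S$ on $\mathcal X_0$ for all $T$. Along an admissible pair with states in $\mathcal X_0$, the function
$$R(t)=\int_0^t w\,ds+S(x(0))-S(x(t))$$
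is nondecreasing, with $R(0)=0$ and $R(T)\le C+\int_0^Tw\,dt$.

Let $a<b$ and $R(b)-R(a)<\delta$, that is, $\int_a^b w\,dt-S(x(b))<\delta-S(x(a))$. By the definition of $S(x(b))$, the segment on $[a,b]$ or some prolongation of it costs less than $\delta-S(x(a))$. That pair is $\delta$-optimal, so $\mu[\Theta(\varepsilon)\cap[a,b]]\le\nu(\varepsilon)$.

The sets $\{t:k\delta\le R(t)<(k+1)\delta\}$, $k=0,1,\dots$, are intervals covering $[0,T]$, and at most $1+R(T)/\delta$ of them are nonempty. Exhausting each by compact subintervals gives
$$\mu[\Theta(\varepsilon)]\le\frac{\nu(\varepsilon)}\delta\Big(C'+\int_0^Tw\,dt\Big),\qquad C'=C+\delta. \tag{7}$$
Optimal pairs that leave $\mathcal X_0$ also satisfy (7), by (3) and $V_T\ge-C$.

Put $D=1+\max_{\mathcal Z}d$ and define $\alpha\in\mathcal K$ by
$$\alpha(r)=\frac\delta D\sum_{k\ge1}2^{-k}\,\frac{\max\{r-1/k,\,0\}}{1+\nu(1/k)} .$$
Using (7) with $\varepsilon=1/k$ in the $k$-th term gives $\int_0^T(w-\alpha\circ d)\,dt\ge-C'$ for both kinds of pairs.

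Lemma 1, applied with this cost to the pairs with states in $\mathcal X_0$, yields a storage function $S'\le C'$ that vanishes outside $\mathcal X_0$. The function $S'+C'\mathbf 1_{\mathcal X_0}$ still satisfies (4) along these pairs. Any other optimal pair ends outside $\mathcal X_0$, so the left side of (4) is at most $-C'$ and (4) holds again. ∎

By Theorem 1, under Assumption 1 the hypotheses of Theorem 3 are also necessary for the system to be strictly dissipative with bounded storage.

## 4 Examples: Turnpikes Without Strict Dissipativity

Both examples have polynomial data, $\mathcal X_0=\mathcal X$ and $w=F$.

### 4.1 An Integrator

Let $\bar z=(0,0)$ and
$$\dot x=u,\quad \mathcal X=[0,1],\quad \mathcal U=[-1,1],\quad F=x(1-u)+u^2(1-u^2). \tag{8}$$

**Proposition 1.** *For (8), optimal pairs exist, Assumptions 1 and 2 hold, and there is an exact input-state turnpike at $\bar z$. Yet for each fixed $T\ge2$, no $\alpha\in\mathcal K$ and $S:\mathcal X\to\mathbb R$ satisfy (4) with $\xi=z$ along all optimal pairs of horizon $T$. Hence both parts of Statement C are false.*

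**Proof.** The feedback $u=-x$ gives Assumption 1. For $\|z\|<1/2$ we have $F\ge x/2+3u^2/4\ge\|z\|^2/2$, which is Assumption 2.

We solve the OCP by the classical most-rapid-approach argument [11]. A pair from $x_0$ to $y=x(T)$ has cost
$$\frac{x_0^2-y^2}2+\int_0^T\big(x+u^2(1-u^2)\big)\,dt .$$
The reachable endpoints are the $y\in[0,1]$ with $|y-x_0|\le T$. The constraints force
$$x(t)\ge m_y(t):=\max\{x_0-t,\ 0,\ y-(T-t)\}.$$
The path $m_y$ is admissible, joins $x_0$ to $y$, and has slopes in $\{-1,0,1\}$. It is therefore the unique cheapest path to $y$.

Its cost is continuous in $y$, so optimal pairs exist, and each is some $m_y$. Along $m_y$ we have $z=\bar z$ outside a set of measure at most $2$. The turnpike is thus exact.

For $T\ge2$ we have $\int_0^Tm_y\,dt=(x_0^2+y^2)/2$. Every $m_y$ then costs $x_0^2$ and is optimal. Take $y=x_0=h\in(0,1]$. This optimal pair returns to its initial state and has $|u|=1$ for a total time $2h$. So (4) requires
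$$0\le h^2-2h\,\alpha(1),$$
which fails for $h<2\alpha(1)$. ∎

### 4.2 A Rotor

The first example has several optimal pairs per initial state, a cost that is nonconvex in $u$, and a failure of strictness in the input. The second part of Statement C also fails for reasons independent of these features. Let $\mathcal X$ be the unit circle, $\mathcal U=[0,1]$, $\bar z=((1,0),0)$, and
$$\dot x=(1-x_1+u)\,(-x_2,\,x_1),\qquad F=2u+x_1(1-x_1+u). \tag{9}$$

**Proposition 2.** *For (9), optimal pairs exist, Assumptions 1 and 2 hold, and there is an input-state turnpike at $\bar z$. Yet for each $\alpha\in\mathcal K$ and all sufficiently large $T$, no $S\ge0$ satisfies (4) along the optimal pairs of horizon $T$. This remains so for $\xi=x$, and when only one optimal pair per initial state is retained.*

**Proof.** Write $x=(\cos\theta,\sin\theta)$. Then
$$F=2u+\dot x_2,\qquad \tfrac12\|z-\bar z\|^2\le\dot\theta=1-x_1+u\le3 .$$
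Filippov's theorem [3, Ch. 9] gives a minimizer for every feasible fixed-horizon problem with continuous data, compact constraints and convex sets $\{(f,F)(x,u):u\in\mathcal U\}$. It applies because the data are affine in $u$.

The input $u=1$ reaches $\bar x$ within time $2\pi$, which gives Assumption 1. If $\|z-\bar z\|<1$, then $x_1>1/2$ and $F\ge\dot\theta/2\ge\|z-\bar z\|^2/4$, which is Assumption 2.

A full turn from $\bar x$ to $\bar x$ costs $2\int u\,dt$. This is positive, since the zero input cannot leave $\bar x$. Resting at $\bar x$ is free, so no optimal pair contains such a turn. Hence $\theta(T)-\theta(0)\le4\pi$ and $\int_0^T\|z-\bar z\|^2dt\le8\pi$. This gives (3) with $\nu(\varepsilon)=8\pi/\varepsilon^2$.

Now let $A=\{x\in\mathcal X:x_2\le-1/2\}$, the arc $-5\pi/6\le\theta\le-\pi/6$, and let $0<\eta<1/8$. From $x_0\in A$, use the following control:

1. Drift with $u=0$ to $\theta=-\eta$.
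2. Apply $u=1$ up to $\theta=0$, and rest there.
3. Apply $u=1$ up to $\theta=\eta$.
4. Drift with $u=0$ to $\theta=3\pi/2$.

The moving phases take at most some time $T_\eta\ge1$ independent of $x_0$, and $\int u\,dt\le2\eta$. For $T\ge T_\eta$, choose the rest so that the total time is $T$. By comparison, every optimal pair from $A$ satisfies
$$2\int_0^Tu\,dt+x_2(T)\le4\eta-1 .$$
Such a pair therefore ends in $A$ and costs at most $4\eta$. Since $|\dot x_2|\le3$, it also has $\|x-\bar x\|\ge1/4$ on $[0,1/12]$. Thus (4) yields
$$S(x(T))\le S(x_0)+4\eta-\alpha(1/4)/12 .$$
Choose $\eta<\alpha(1/4)/48$ and restart from $x(T)\in A$ repeatedly. Each step lowers $S$ by a fixed positive amount, contradicting $S\ge0$. ∎

## 5 Summary and Conclusions

Inequality (6) and Lemma 1 prove Theorems 6 and 7(i) of [6] in full. Theorems 7(ii) and 8 of [6] are false for storage functions of the state alone, and the same short proof establishes them once the storage may depend on the remaining time.

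The equivalence announced in [6] survives in this form. By Theorems 1 and 2, under Assumptions 1 and 2 an input-state turnpike exists if and only if (5) holds with $\xi=z$, some $\alpha\in\mathcal K$ and a bounded $\tilde S$. A storage function of the state alone requires a further hypothesis, such as the near-optimal turnpike property of Theorem 3.
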